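# Stable first order maximizers and Tits buildings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite program can have a stable first order maximizer only if its number of variables is triangular. We ask which lists replace the triangular numbers for other cones. We consider proper semi-algebraic cones with three properties: the cone and its dual are facially exposed, in both of them limits of $d$-dimensional faces are $d$-dimensional faces, and no face has a kink of order two. If the list has at least four entries, we prove that the faces form the Tits building of a simple Lie group, and we determine exactly which lists occur. No symmetry or smoothness is assumed. The result identifies the face lattice, not the cone up to linear isomorphism.

---

We study how the number of variables of a conic program restricts the sharpness of its solution. Let $\mathcal K\subset\mathbb R^m$ be a proper cone, let $A:\mathbb R^n\to\mathbb R^m$ be linear, and consider

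$$(P)\quad \max\ c^Tx\ \text{ s.t. } X:=B-Ax\in\mathcal K,\qquad\qquad (D)\quad \min\ \langle B,Y\rangle\ \text{ s.t. } A^TY=c,\ Y\in\mathcal K^*.$$

We write $J(X)$ and $G(Y)$ for the minimal faces of $X\in\mathcal K$ and $Y\in\mathcal K^*$, and $F^\Delta$ for the face conjugate to $F$.

**Definition 1.** A feasible $\bar x$ is a *first order maximizer* if $c^T\bar x-c^Tx\ge\gamma\|x-\bar x\|$ for some $\gamma>0$ and all feasible $x$ near $\bar x$. It is *stable* if all data near $(A,B,c)$ also have a first order maximizer. We denote by $N(\mathcal K)$ the set of $n\ge1$ for which some program satisfying the Slater condition has a stable first order maximizer.

Dür, Jargalsaikhan and Still [DJS15] found that the semidefinite cone $\mathcal S^k_+$ has the list $1,3,6,\dots,\frac12k(k+1)$. They also showed that stability is tied to exposed faces and to lower semicontinuity of the minimal face map, a property studied in [Pap77]. This suggests a question: *if the faces of $\mathcal K$ and $\mathcal K^*$ behave as well under perturbation as those of $\mathcal S^k_+$, which lists are possible?*

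**Definition 2.** A proper semi-algebraic cone $\mathcal K$ is *steady* if the following hold.

- **(A1)** All faces of $\mathcal K$ and $\mathcal K^*$ are exposed.
- **(A2)** In both cones, every limit of $d$-dimensional faces is a $d$-dimensional face.
- **(A3)** No face $F$ of $\mathcal K$ has a kink of order two, that is, a point where the normal cone of $F$ in $\operatorname{span}F$ has dimension two.

Limits are Hausdorff limits within the unit ball. Condition (A2) strengthens lower semicontinuity of $J$ and $G$ by forbidding faces to collapse. Condition (A3) expresses the first gap of the semidefinite list, $n=2$, for every face. Polyhedral cones satisfy (A1) and (A2), and their lists have no gaps.

**Theorem 3.** *Let $\mathcal K$ be steady and let $N(\mathcal K)=\{n_1<\dots<n_r\}$ with $r\ge4$. Then the chains of nonzero proper faces of $\mathcal K$ form a building, topologically isomorphic to that of a noncompact simple Lie group of real rank $r-1$. The list $N(\mathcal K)$ appears in Table 1. Conversely, every list in Table 1 belongs to a steady cone.*

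| Type | List | Parameters |
|---|---|---|
| $A$ | $n_s=s+a\binom s2$ | $a\in\{1,2,4\}$ |
| $B$ | $n_s=s+a\binom s2$ for $s<r$, and $n_r=r+a(r-1)(r-2)+b(r-1)$ | $(a,b)=(1,j+1)$, $(2,2j+1)$, $(4,4j+3)$ with $j\ge0$; $(2,2)$, $(4,1)$, $(4,5)$; also $(8,1)$ if $r=4$ |
| $B^*$ | $n_s=s+a(s-1)(s-2)+b(s-1)$ | as for $B$ |
| $F$ | $1,\ 2+a,\ 3+3a,\ 4+6a+3b,\ 5+12a+12b$ | $(a,b)$ or $(b,a)$ is $(1,1)$, $(1,2)$, $(1,4)$, $(1,8)$ or $(2,2)$ |

*Table 1: The lists with $r\ge4$ entries.*

Some hypotheses are needed, since face dimensions of general convex sets can be prescribed freely [RSY18]. For a set and its polar together, see [MS26].

The closest classifications assume algebraic structure. Madden and Robertson [MR95] treat convex bodies whose isometry group is transitive on flags. Labardini-Fragoso, Neumann-Coto and Takane [LNT09] treat bodies with a modular face lattice. In Theorem 3, both the incidence axioms and the group are conclusions.

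Our route, from a Coxeter group to a building, is modelled on the theory of isoparametric submanifolds [Mün81, HPT88, Tho91] and of compact polygons [Kra94]. The galleries go back to Bott and Samelson [BoS58]. Those theories start from a Euclidean structure or from incidence axioms, and neither is available here. The main step is Section 3, which derives the axiom of polar spaces from convexity and dimension counts.

## 1 First order maximizers and faces

From now on $\mathcal K$ is steady. Under the Slater condition, a feasible $\overline X$ is a first order maximizer if and only if

$$c\in\operatorname{int}A^T\big(J(\overline X)^\Delta\big),\tag{1}$$

see [DJS15, Theorem 4.9]. The next proposition adapts Theorems 4.23 and 4.27 of that work.

**Proposition 4.** *$N(\mathcal K)$ is the set of dimensions of the nonzero faces of $\mathcal K^*$.*

*Proof.* Let $\overline X$ be a stable first order maximizer and let $Y$ be an extreme point of the compact dual solution set. Then $A^T$ is injective on $\operatorname{span}G(Y)$, so $\dim G(Y)\le n$. Add a small element of $\operatorname{ri}G(Y)^\Delta$ to both $B$ and $\overline X$. The new point is optimal and has conjugate face $G(Y)$. Now (1) gives $\dim G(Y)\ge n$.

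Conversely, let $G$ be an $n$-dimensional face of $\mathcal K^*$. Choose $A$ with range $\operatorname{span}G$, $B\in\operatorname{ri}G^\Delta$, and $c=A^T\overline Y$ with $\overline Y\in\operatorname{ri}G$. Both Slater conditions hold, and $\overline Y$ is the only dual solution. Nearby data therefore have extreme dual solutions $Y$ near $\overline Y$. By (A2), $\dim G(Y)\ge n$. Hence the perturbed $A^T$ maps $\operatorname{span}G(Y)$ bijectively onto $\mathbb R^n$, and (1) holds. $\square$

For faces $E\subseteq F$, let $P_E$ be the orthogonal projection onto $\operatorname{span}E^\Delta$, and put $F/E:=P_EF$.

**Lemma 5.** *The cone $F/E$ is closed and pointed. Its faces are exposed and correspond bijectively, by $H\mapsto H/E$, to the faces between $E$ and $F$. Its dual is isomorphic to $E^\Delta/F^\Delta$, the inner normal cone of $F$ along $\operatorname{ri}E$.*

*Proof.* Let $Q$ project onto $\operatorname{span}F$, and take $F^*$ in that space. We claim that $Q\mathcal K^*=F^*$. By Straszewicz's theorem, an extreme ray $\mathbb R_+y$ of $F^*$ is a limit of exposed rays $F^*\cap X_\nu^\perp$ with $X_\nu\in F$. The map $Q$ sends $J(X_\nu)^\Delta$ into the $\nu$-th ray, and $J(X_\nu)^\Delta\supsetneq F^\Delta$ by (A1). By (A2), a limit of these faces contains some $Y\notin F^\Delta$. Then $QY$ is a positive multiple of $y$, which proves the claim.

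By symmetry, $P_E\mathcal K=(E^\Delta)^*$, which is closed and pointed. Preimages of its faces are faces containing $E$. Conversely, a face $H\supseteq E$ is exposed by an element of $E^\Delta$, so it is the preimage of the exposed face $H/E$. Finally, pulling back functionals identifies $(F/E)^*$ with $F^*\cap E^\perp=QE^\Delta$. $\square$

Thus (A3) says that no $F/E$ has dimension two. In particular, $\mathcal K^*$ is steady. A *flag* is a maximal chain $0=F_0\subset\dots\subset F_r=\mathcal K$ of faces. Representing faces by the projections onto their spans makes all spaces of chains semi-algebraic.

**Lemma 6.** *All flags have the same length $r$ and the same sequence of dimensions. They form a compact connected space $\Phi$. Conjugation of faces is continuous.*

*Proof.* Let $F$ be a face of dimension $e\ge1$. By Lemma 5, its boundary points with a one-dimensional normal cone are the relative interior points of its maximal faces. The other boundary points have normal cones of dimension at least three. They form a set of dimension at most $e-3$, since the graph of the normal cone map has dimension $e$. So they do not disconnect the boundary.

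Let $F_\nu\to F$, and let proper faces $E_\nu\subset F_\nu$ contain points converging to a relative interior point of a maximal face $E\subset F$. By (A2), $E_\nu\to E$. Taking $F_\nu=F$ shows that the maximal faces of $F$ form a connected set, and so have a common dimension. Letting $F_\nu$ vary shows that this dimension is locally constant in $F$.

Now build flags downwards from $\mathcal K$. If the space of partial flags at one stage is compact and connected, the next face has constant dimension. The next space is then compact by (A2), and it is connected because its fibres are.

Finally, let $F_\nu\to F$ be faces in position $s$ of their flags. Any limit of $F_\nu^\Delta$ lies in $F^\Delta$ and is the top of a chain of length $r-s$. Hence it equals $F^\Delta$. $\square$

We call $r=|N(\mathcal K)|$ the *rank* of $\mathcal K$.

**Lemma 7.** *The cone $F/E$ depends continuously on $(E,F)$, has locally constant dimension, and is steady in its span.*

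*Proof.* Fix a compact base of $\mathcal K$, and let $\beta(H)$ be the centroid of the base of $H$. By (A2), $\beta$ is continuous.

Let $(E_\nu,F_\nu)\to(E,F)$. Then $P_{E_\nu}\to P_E$. The cone $F_\nu/E_\nu$ is generated by the vectors $P_{E_\nu}\beta(H)$ with $E_\nu\subsetneq H\subseteq F_\nu$. All limit points of such vectors are nonzero elements of the pointed cone $F/E$. This gives $F_\nu/E_\nu\to F/E$.

If the dimension dropped, a point of $\operatorname{ri}(F/E)$ would be a limit of points in proper faces $H_\nu/E_\nu$. It would then lie in $H/E$ for some $H\subsetneq F$, which is impossible. Steadiness follows from this, its dual version, and Lemma 5. $\square$

**Lemma 8.** *The extreme points of a base of a steady cone that lie in a given open half-space form a connected set.*

*Proof.* We use induction on the rank, rank one being trivial. In higher rank the base has dimension at least two, so the part $\Sigma^+$ of its boundary in the half-space is connected.

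Suppose the extreme points in $\Sigma^+$ split into two nonempty relatively closed classes. By induction, each proper face meeting $\Sigma^+$ meets exactly one class. Give each point of $\Sigma^+$ the class of its minimal face, which is also the class of any proper face containing it.

Let $X_\nu\to X$ in $\Sigma^+$. Extreme points of $J(X_\nu)$ lying deepest in the half-space accumulate at extreme points in $\Sigma^+$ of proper faces containing $X$, by (A2). So both classes are closed in $\Sigma^+$, a contradiction. $\square$

## 2 The Coxeter group of a steady cone

Let $r\ge2$ and $S=\{1,\dots,r-1\}$. For $I\subseteq S$, let $\pi_I:\Phi\to\Phi_I$ forget the faces $F_i$ with $i\in I$. Its fibres are products of flag spaces of quotients. By Lemma 7, $\pi_i$ is a sphere bundle, whose fibre consists of the boundary rays of $F_{i+1}/F_{i-1}$. The fibre dimension is

$$\mu_i=\dim(F_{i+1}/F_{i-1})-2\ge1.$$

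For $\Psi\subseteq\Phi$ we put $T_i\Psi=\pi_i^{-1}\pi_i(\Psi)$.

Let $\Sigma\cong S^{m-2}$ be the boundary of the base, and let $\sigma$ be the simplex on $S$. Each point of $\Sigma$ is a unique convex combination, with positive coefficients, of the centroids of a chain of faces (compare [LNT09]). Thus $\Sigma$ is a quotient of $\Phi\times\sigma$. Over the open face of $\sigma$ with vertex set $S\setminus I$, it is the product of that face with $\Phi_I$.

All cohomology has coefficients in $\mathbb F_2$. Since $\Phi\times\operatorname{int}\sigma$ is a connected open subset of $\Sigma$, the space $\Phi$ has pure dimension $\delta=m-r$, and $H^\delta(\Phi)=\mathbb F_2\,\omega$. The class $\omega$ vanishes on every proper closed subset.

Let $\partial_i=\pi_i^*\pi_{i!}$ be integration over the fibre followed by pullback. It lowers degrees by $\mu_i$. Naturality gives, for each flag $\phi$ and each class $\xi$,

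$$\xi|_{T_{i_l}\cdots T_{i_1}\{\phi\}}=0\quad\Longrightarrow\quad(\partial_{i_1}\cdots\partial_{i_l}\xi)|_{\phi}=0.\tag{2}$$

For a reduced word $w=s_{i_1}\cdots s_{i_l}$ in a Coxeter group, put $\partial_w=\partial_{i_1}\cdots\partial_{i_l}$, and call $|w|=\sum_j\mu_{i_j}$ its weight. Let $V^q$ be the space of $\mathbb F_2$-valued functions on the elements of weight $q$.

**Proposition 9.** *There is a finite Coxeter group $W$ whose diagram is a path on $S$, with labels $g_i\ge3$, such that the following hold.*

(a) *The weight $|w|$ and the operator $\partial_w$ depend only on $w$. The map $\theta:H^q(\Phi)\to V^q$, $\theta(\xi)(w)=\partial_w\xi$, is bijective for all $q$.*

(b) *The longest element $w_0$ satisfies $m=r+|w_0|$.*

(c) *$T_{i_l}\cdots T_{i_1}\{\phi\}=\Phi$ for every flag $\phi$ and every reduced word of $w_0$.*

*The quotient $F_j/F_i$ has the subdiagram on $i+1,\dots,j-1$.*

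We argue by induction on $r$, the case $r=2$ being immediate. For $r=3$, let $W$ provisionally be the infinite dihedral group. For $r\ge4$, define $W$ by the labels of the quotients of rank three. These labels are independent of the flag by (b) and Lemma 7.

The weight is well defined, because (a) in rank three forces $\mu_i=\mu_{i+1}$ when $g_i$ is odd. For $i\in I$, the operator $\partial_i$ comes from an endomorphism of $R\pi_{I*}\mathbb F_2$ of degree $-\mu_i$. Let $r\ge4$ and $|I|=2$, and let $e$ be the fibre dimension of $\pi_I$. Both sides of the braid relation are endomorphisms of degree $-e$. Such a morphism is determined by the induced map $R^e\pi_{I*}\mathbb F_2\to R^0\pi_{I*}\mathbb F_2$, and the two maps agree on stalks by induction. So $\partial_w$ is well defined.

Put $\lambda=|w_0|$ if $W$ is finite, and $\lambda=\infty$ otherwise. Every $w$ is uniquely $vu$, where $u$ lies in the subgroup $W_I$ and $v$ has no right descent in $I$. Let $V^q_I\subseteq V^q$ consist of the functions supported on such elements $v$. Then $\theta_I=\theta\pi_I^*$ takes values in $V_I^q$.

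**Lemma 10.** *For every $I\subsetneq S$, the map $\theta_I:H^q(\Phi_I)\to V^q_I$ is bijective whenever $q<\lambda$ and $q\le\delta+r-4$.*

*Proof.* The case $q=0$ is connectedness. Let $q\ge1$ and assume the statement in lower degrees. For $|u|<q$, let $\xi_u$ be the class for which $\theta(\xi_u)$ is the indicator of $u$. Let $Z$ and $C$ be the kernel and cokernel of $\theta$ in degree $q$. We first construct an exact sequence, natural in $I$,

$$0\to Z\to H^q(\Phi_I)\to V_I^q\to C\to H^{q+1}(\Phi_I).\tag{3}$$

By Proposition 9 in smaller rank and the Künneth formula, the operators $\partial_u$ trivialize the sheaves $R^t\pi_{I*}\mathbb F_2$. The Leray spectral sequence of $\pi_I$ therefore has

$$E_2^{p,t}=\bigoplus_{u\in W_I,\ |u|=t}H^p(\Phi_I).$$

The operator $\partial_u$ acts on this spectral sequence and extracts the $u$-component. For $t<q$, row $t$ is spanned by products of base classes with the $\xi_u$. So no nonzero differential leaves these rows. For $\eta\in E_k^{0,q}$ and $k\le q$, each component $\partial_ud_k\eta=d_k\partial_u\eta$ then vanishes. In total degree at most $q$, only the transgression $\tau_I:E_2^{0,q}\to H^{q+1}(\Phi_I)$ can be nonzero. In particular, $\pi_I^*$ is injective in degree $q$.

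Filter $H^q(\Phi)/H^q(\Phi_I)$ by rows, and filter $V^q/V^q_I$ by the weight $t$ of $u$ in $w=vu$. The map $\theta$ respects these filtrations. For $0<t<q$, its graded piece is a sum of copies of $\theta_I$ in degree $q-t$, hence bijective. For $t=q$, it is the inclusion of $\ker\tau_I$ in $E_2^{0,q}$. The snake lemma gives (3). The last map is induced by $f\mapsto\tau_I(f|_{W_I})$, and is natural in $I$ because transgression is.

For a diagram $M=(M_I)_{I\subsetneq S}$, let $h^p(M)$ be the cohomology of the cochain complex $\bigoplus_{|S\setminus I|=p+1}M_I$. A constant diagram has only $h^0$. For $0<t<\lambda$, the diagram $V^t_\bullet$ is acyclic. Indeed, it splits over the elements $w$, and the summand of $w$ is indexed by the supersets of its descent set, a nonempty proper subset of $S$.

Filtering $\Sigma$ by the skeleta of $\sigma$ gives a spectral sequence

$$h^p(H^t(\Phi_\bullet))\Rightarrow H^{p+t}(\Sigma).$$

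Below row $q$, only the entry $(0,0)$ is nonzero. Since $q+1<m-2$, we have $H^q(\Sigma)=H^{q+1}(\Sigma)=0$. It follows that $h^0(H^q)=h^1(H^q)=0$, and that $h^0(H^{q+1})$ embeds in $h^2(H^q)$.

Now $Z\subseteq h^0(H^q)=0$. Put $C_I=\operatorname{coker}\theta_I\subseteq C$. Then $h^p(C_\bullet)=h^{p+1}(H^q)$, so the sequence

$$0\to C\to h^0(C/C_\bullet)\to h^2(H^q)\to0$$

is exact. By (3), its middle term embeds in $h^0(H^{q+1})$, and hence in $h^2(H^q)$. Comparing dimensions gives $C=0$, and (3) finishes the proof. $\square$

*Proof of Proposition 9.* Let $r=3$. The Gysin sequence gives $\pi_{i!}\omega\ne0$. By Lemma 10, for each $i$ there is an alternating word $w$ of weight $\delta$, ending in $s_i$, with $\partial_w\omega=1$. The two words have equal weight, and so have the same length $g$. Replacing $W$ by the dihedral group of order $2g$ gives (a) and (b), and (2) gives (c). If $g\le2$, then (c) puts all extreme rays in one proper face. Hence $g\ge3$.

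Let $r\ge4$. Suppose $\delta<\lambda$. Then Lemma 10 gives $V^\delta\neq0$, and $V^\delta_{\{i\}}\cong H^\delta(\Phi_i)=0$ for each $i$. An element of weight $\delta$ thus has every descent, so it is $w_0$. This contradiction shows that $W$ is finite and $\lambda\le\delta$.

Write $w_0=vs_1$. The class $\xi_v$ comes from $\Phi_1$, so $\xi=\xi_v\xi_{s_1}$ satisfies $\partial_{w_0}\xi=1$.

The $T_i$ are idempotent and satisfy the braid relations, by (c) in rank three. So the set $\Phi'$ on the left of (c) is independent of the reduced word, and $T_i\Phi'=\Phi'$ for all $i$. It is compact and semi-algebraic, of dimension at most $\lambda$. By (2), $\xi|_{\Phi'}\ne0$.

Let $\Sigma'\subseteq\Sigma$ be the image of $\Phi'\times\sigma$. Its part over the boundary of $\sigma$ has dimension at most $(\lambda-1)+(r-3)$. Hence

$$H_c^{\lambda+r-2}(\Phi'\times\operatorname{int}\sigma)\cong H^{\lambda+r-2}(\Sigma').$$

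The product of $\xi$ with the generator of $H_c^{r-2}(\operatorname{int}\sigma)$ therefore defines a class on $\Sigma$ that is nonzero on $\Sigma'$. Since $\Sigma$ is a sphere, $\lambda+r-2=m-2$. This proves (b) and $\xi=\omega$, which completes (a). Finally, (2) gives (c). $\square$

**Lemma 11.** *In rank three, $g\ne5$. If $g=3$, the generator of $H^{\mu_1}$ of the space of extreme rays has nonzero square.*

*Proof.* In both cases $\mu_1=\mu_2$. For $1\le k<g$, let $\xi_k$ and $\eta_k$ correspond under $\theta$ to the words of length $k$ ending in $s_1$ and $s_2$. Put $\xi_0=\eta_0=1$. Then $\partial_1\xi_k=\eta_{k-1}$ and $\partial_2\xi_k=0$, and symmetrically for $\eta_k$.

Define $c_k$ by $\partial_1(\xi_1\xi_k)=c_k\eta_k$, and define $c_k'$ symmetrically. The $\xi_k$ come from the space $\Phi_2$ of extreme rays. Hence $\xi_1\xi_k=c_k\xi_{k+1}$ for $k<g-1$, and $c_{g-1}=0$.

Since $1,\xi_1$ is a basis over $H^*(\Phi_1)$, we have

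$$\partial_1(\xi\eta)=\partial_1\xi\cdot\eta+\xi\cdot\partial_1\eta+c_1\eta_1\,\partial_1\xi\,\partial_1\eta .$$

For $2\le k<g$, applying $\partial_1$ and $\partial_2$ shows that $\xi_1\eta_{k-1}=\xi_k+c_{k-2}\eta_k$. Thus $c_k=c_{k-2}+c_1c'_{k-1}$. Starting from $c_0=1$, we get $c_2=1+c_1c_1'$, $c_3=c_1c_1'$ and $c_4=1$. So $g\neq5$, and $g=3$ forces $c_1=1$. $\square$

By the classification of finite Coxeter groups, a steady cone of rank $r\ge4$ has type $A_{r-1}$, $B_{r-1}$ or $F_4$.

## 3 Cones of type $B_3$

Proposition 9(c) says that certain connecting chains of faces exist. A building also requires them to be unique. For label $3$, uniqueness holds because faces form a lattice. For label $4$ it needs proof.

In this section $r=4$, $(g_1,g_2)=(3,4)$, and $(\mu_1,\mu_2,\mu_3)=(a,a,b)$. We call faces of rank $1,2,3$ *points, lines* and *planes*. Let $x^\perp$ be the compact set of points collinear with $x$, including $x$. Proposition 9(b) gives the following pure dimensions.

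| points | planes | lines through a point | planes through a point | points, or lines, in a plane |
|---|---|---|---|---|
| $4a+b$ | $3a+3b$ | $2a+b$ | $a+2b$ | $2a$ |

In particular, $\dim x^\perp=3a+b$. Proposition 9(c) has three consequences.

- The words $121$ and $212$ show that every plane is a projective plane.
- The word $3232$ shows that, given a line $N$ and a plane $\Pi$ through a point $z$, some plane through $N$ shares with $\Pi$ a line through $z$.
- The word $3232\,12321$ shows that $x^\perp$ meets every plane.

Consequently, for $x\notin\Pi$,

$$x^\perp\cap\Pi\ \text{ is nonempty, and is the union of the lines of }\Pi\text{ coplanar with }x.\tag{4}$$

**Lemma 12.** *For each point $x$ there is a nonempty open set $U$ of planes, each of which meets $x^\perp$ in exactly one line.*

*Proof.* Consider the triples $(\Pi',\ell,\Pi)$ with $x\in\Pi'$ and $\ell\subseteq\Pi'\cap\Pi$. They form a set of dimension $(a+2b)+2a+b$, which is the dimension of the space of planes. By Hardt triviality [BCR98], the projection to $\Pi$ is a trivial finite covering over some nonempty open set $U$. No plane in $U$ contains $x$, since its fibre would be infinite. So the lines in (4) are distinct continuous functions $\ell_1(\Pi),\dots,\ell_k(\Pi)$ on $U$. We must show that $k=1$.

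Conjugation identifies planes with the extreme points of a base of $\mathcal K^*$, and these are exposed. We may therefore shrink $U$ so that it is cut out by an open half-space. By Lemma 8, applied to $z^\Delta$, the set $U_z$ of planes in $U$ through a point $z$ is connected.

Let $\mathcal E$ consist of all $(z,\Pi',\ell,\Pi)$ with

$$z\in x^\perp\setminus\{x\},\qquad xz\subseteq\Pi',\qquad z\in\ell\subseteq\Pi'\cap\Pi .$$

This is a tower of sphere bundles over $x^\perp\setminus\{x\}$. Its fibres $\mathcal E_z$ are manifolds of dimension $a+2b$. The conditions $\Pi\in U$ and $\ell=\ell_j(\Pi)$ define an open subset $\mathcal E^j$. Its image $Z_j$ in $x^\perp\setminus\{x\}$ is open.

The projection $\mathcal E^j_z\to U_z$ is injective. Its image $\{\Pi\in U_z:z\in\ell_j(\Pi)\}$ is closed in $U_z$. The image is also open, by invariance of domain. That theorem applies after multiplying by $\mathbb R^{a+1}$, because $U_z\times\mathbb R^{a+1}$ is locally homeomorphic to the boundary sphere of a base of $\mathcal K/z$. Since $U_z$ is connected,

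$$z\in Z_j\quad\Longrightarrow\quad z\in\ell_j(\Pi)\ \text{ for every }\Pi\in U_z.$$

Suppose $k\ge2$, and fix $\Pi\in U$. The lines $\ell_1(\Pi)$ and $\ell_2(\Pi)$ meet in a point of $Z_2$. All nearby points of $\ell_1(\Pi)$ lie in $Z_2$, and hence on $\ell_2(\Pi)$. So the two lines coincide, a contradiction. $\square$

We now pass from these planes to all lines.

**Lemma 13.** *A point $x$ is collinear with exactly one point of a line, or with all of its points.*

*Proof.* Every line meets $x^\perp$, by (4). Let $R$ be the set of flags $(z,N,\Pi)$ such that $z\notin x^\perp$ and $N$ contains at least two points of $x^\perp$. Suppose that $R$ contains a flag, and let $y$ be its point.

Let $(z,N,\Pi)\in R$. Then $x\notin\Pi$, and by (4) the plane $\Pi$ contains two different lines lying in $x^\perp$. Thus $\Pi\notin U$. Moreover, all but one of the lines through $z$ in $\Pi$ meet these two lines in different points. Hence $T_2R\subseteq\overline R$, and clearly $T_3R=R$.

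The maps $\pi_i$ are open, so $\overline R$ is invariant under $T_2$ and $T_3$. By Proposition 9(c), $\overline R$ consists of all flags through the points of some set $\Omega$. Since $U$ is open, $\Omega$ misses every plane in $U$.

We claim that

$$z\in\Omega\quad\Longrightarrow\quad z^\perp\setminus x^\perp\subseteq\Omega.\tag{5}$$

Let $z'\in z^\perp\setminus x^\perp$, and take a flag $(z,N,\Pi)$ with $z'\in N$. It is a limit of flags $(z_\nu,N_\nu,\Pi_\nu)\in R$. Choose $z'_\nu\in N_\nu$ converging to $z'$. Eventually $z'_\nu\notin x^\perp$, so $(z'_\nu,N_\nu,\Pi_\nu)\in R$. This proves (5).

Fix $\Pi\in U$ and put $\ell=x^\perp\cap\Pi$. For $z\in\Omega$, (5) gives $z^\perp\cap\Pi\subseteq\ell$. By (4), $z$ is coplanar with $\ell$. So $\Omega$ lies in the union of the planes through $\ell$, and $\dim\Omega\le2a+b$.

On the other hand, (5) shows that $\Omega$ contains a neighbourhood of $y$ in every line through $y$. Hence $\dim\Omega\ge3a+b$, a contradiction. $\square$

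A *singular subspace* is a set of pairwise collinear points that contains the line through any two of them. We use the theorem of Buekenhout and Shult [BuS74]. It states that a geometry with the property of Lemma 13 is a polar space, provided that lines have at least three points, no point is collinear with all others, and chains of singular subspaces are finite. The singular subspaces are then projective spaces, and the maximal ones have a common dimension. For polar spaces, see [Tit74].

**Proposition 14.** *The points, lines and planes form a polar space of rank three. In particular, the lines and planes through a point form a generalized quadrangle.*

*Proof.* No $x^\perp$ contains all points, by dimension. In a chain of singular subspaces, successively joining a new point to the set already constructed raises its semi-algebraic dimension by $a$. So such chains are finite, and we have a polar space.

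Let a singular plane $\Pi'$ meet a face $\Pi$ of rank three in a line $\ell$, and suppose that $\Pi\cup\Pi'$ is not pairwise collinear. A point $u\in\Pi'\setminus\ell$ then has $u^\perp\cap\Pi=\ell$. By (4), $\Pi'$ is a face. If the maximal singular subspaces are planes, this proves the proposition.

Suppose that they are larger. The singular planes through $\ell$ are then the points of a polar space with infinite lines, in which any two points have a common noncollinear point. Applying the previous paragraph twice shows that every singular plane is a face.

Take a singular projective $3$-space $\Gamma$, a plane $\Pi\subset\Gamma$, and a point $x\in\Gamma\setminus\Pi$. The map $z\mapsto xz$ sends the points of $\Pi$ into the space of extreme rays of $\mathcal K/x$, and it sends lines homeomorphically onto lines. By Proposition 9(a), the target has cohomology in degrees $0,a,a+b,2a+b$. Its class of degree $a$ is nonzero on lines. By Lemma 11, the pullback of this class has nonzero square. Hence $a=b$.

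The planes of $\Gamma$ through one of its lines now form an $a$-sphere embedded in the $a$-sphere of all planes through that line. So the two spheres coincide. The set of flags in $\Gamma$ is therefore invariant under all $T_i$. By Proposition 9(c), $\Gamma$ contains every point, a contradiction. $\square$

## 4 The possible lists

We need two classification results.

- **[Tit81, Section 6].** A residually connected geometry of type $A_l$, $B_l$ or $F_4$ is a building under the following conditions. Elements of the same type incident with the same points coincide, and two points lie on at most one line. For $F_4$, in addition, a line with two points in a hyperline (an element of the last type) is incident with it, and two points common to two hyperlines are collinear.
- **[BSp87]; see also [GKK00].** An infinite, thick, irreducible, locally connected, compact metric spherical building of rank at least three is topologically isomorphic to the building of a noncompact simple Lie group.

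*Proof of Theorem 3.* The nonzero proper faces, with inclusion as incidence, form a residually connected geometry by Proposition 9(c). Its residues for nonadjacent types are generalized digons, and those with label $3$ are projective planes.

Since $r\ge4$, every residue with label $4$ lies in a quotient of type $B_3$. It is a generalized quadrangle by Proposition 14, applied to that quotient or its dual. So the geometry has the type of $W$. In type $B_{r-1}$, we may assume by duality that the label $4$ comes last.

Tits's conditions hold because faces are generated by their extreme rays and intersections of faces are faces. For the last condition, two points common to two hyperlines lie in a face of rank at most three, so they are collinear. We obtain a building. It is thick, compact and locally connected, and so it belongs to a noncompact simple Lie group.

In such a building, the panels of a simple restricted root $\alpha$ are spheres of dimension $\operatorname{mult}\alpha+\operatorname{mult}2\alpha$. These numbers are the $\mu_i$. The classification of real simple Lie algebras [Hel78, Chapter X] gives the parameters in Table 1. By Propositions 4 and 9(b), $n_s-s$ is the weight of the longest element on the first $s-1$ nodes of the diagram of $\mathcal K^*$. These weights are $a\binom{l+1}2$ for $A_l$, $al(l-1)+bl$ for $B_l$, and $12(a+b)$ for $F_4$. This yields the four rows.

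Conversely, take one of these Lie algebras, with Cartan decomposition $\mathfrak k\oplus\mathfrak p$, and choose an end of its diagram. Let $\mathcal O\subset\mathfrak p$ be the convex hull of the isotropy orbit of the corresponding fundamental weight. By Kostant's theorem [Kos73], its section and its projection in a Cartan subspace are the same regular polytope. Hence its polar is, up to scaling, the body belonging to the other end.

By [BGH13], the faces of both bodies are exposed and form finitely many orbits of a compact group. They are translates of the bodies belonging to the initial subpaths. This gives (A1) and (A2) for the semi-algebraic cone over $\mathcal O$. A subpath with $l$ nodes gives a body of dimension $l$ plus the sum of its positive root multiplicities. So none of these bodies or their polars has a one-dimensional face, which gives (A3). The face dimensions are those of Table 1. $\square$

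**Example 15.** [Matrix norm cones] For real $p\times q$ matrices with $3\le p<q$, the cone $\{(t,M):\|M\|_2\le t\}$ has type $B$ with $(a,b)=(1,q-p)$. Its list is
$$1,\ 3,\ \dots,\ \tfrac12p(p+1),\ pq+1.$$
Its dual, the nuclear norm cone, has the list $1+j(j+q-p)$, $0\le j\le p$.

**Example 16.** [The Coxeter group does not suffice] For type $B_3$ with $a=2$, the formula of Proposition 9 allows every list $1,4,9,16+3b$. By Theorem 3, a steady cone with this list exists exactly when $b=2$ or $b$ is odd. Thus $1,4,9,25$ and $1,4,9,31$ occur, but $1,4,9,28$ does not.

**Remark 17.** For $r=2$, the Lorentz cones give all lists $1,m$ with $m\ge3$. For $r=3$, we have shown only that the list is $1,\ 2+a,\ 3+\frac g2(a+b)$ with $g\ge3$ and $g\neq5$. The argument of Section 3 needs a neighbouring projective plane, so it does not apply in this rank.

## 5 The dual problem

Let $A$ be injective and $n<m$. After parametrizing its affine constraints, $(D)$ is a program over the steady cone $\mathcal K^*$ with $m-n$ variables. Stable first order minimizers under the Slater condition therefore occur exactly when $m-n\in N(\mathcal K^*)$. This list is obtained by reversing the diagram. In Table 1, reversal fixes type $A$, exchanges $B$ and $B^*$, and swaps $a$ and $b$ in type $F$.

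The last result extends [DJS15, Remark 4.30] from the semidefinite cone to steady cones of any rank.

**Corollary 18.** *Let $\mathcal K$ be steady, let $0<n<m$, and let both Slater conditions hold. Then $(P)$ and $(D)$ do not both have first order solutions.*

*Proof.* Suppose that both do. Then both solutions are unique, and $A$ is injective. By (1), the dual solution lies in the relative interior of $F^\Delta$, where $F=J(\overline X)$. Its uniqueness gives $\dim F^\Delta=n$. By symmetry, $\dim F=m-n$.

Let $F$ have rank $s$, so that $0<s<r$. Let $w$ be the longest element of $W_{S\setminus\{s\}}$. Proposition 9(b) gives $\dim F+\dim F^\Delta=r+|w|<r+|w_0|=m$, a contradiction. $\square$
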